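# The cost of limiting price changes when learning an analytic demand model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A firm prices and replenishes one product for $T$ periods, with backlogging, and may change its price at most $m$ times while it learns demand. The standard parametric results assume that one price, or $k$ known prices for $k$ parameters, identify the model with nonsingular Fisher information. We remove this assumption. We allow any real-analytic model with $k$ parameters in a compact subanalytic set, provided that every instance has a unique nondegenerate optimum at an interior price and that the optimal price takes infinitely many values.

For $m\ge 2k$, the limit multiplies the minimax regret by at most $O(T^{1/(m-2k+2)})$, and no smaller exponent is valid for all such models. A budget of $2k$ changes always gives regret $O(\sqrt T)$, whereas $2k-1$ changes can leave regret $T^{1-\varepsilon}$. We then prove a dichotomy. Either the unconstrained regret is $\Theta(\log T)$ and every fixed limit makes it polynomial, or a fixed, model-dependent number of changes attains the unconstrained regret up to a constant factor. In the second case the change dates may have to depend on the data.

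**KEYWORDS:** Limited price changes; parametric demand learning; backlog inventory control; minimax regret; subanalytic geometry

## 1. Introduction

A seller who does not know its demand curve must vary its price to learn it, yet many sellers can afford only a few price changes. They need to know how much profit this restriction costs, and how many changes make the cost negligible.

Chen and Chao (2019) study these questions in a backlog inventory system for two classes of models. In the *well-separated* class, every price identifies a scalar parameter. Their regret is $O(T^{1/(m+1)})$ with $m$ changes and $O(\log T)$ without a limit. In the *$k$-identifiable* class, $k$ known prices identify $k$ parameters. There $k$ changes give regret $O(\sqrt T)$, which in the worst case cannot be improved by further changes. The restriction is thus expensive in one class and essentially free in the other.

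This leaves open what separates the two behaviors, and whether there are others. It also leaves out familiar models. For example, a mixture of logit responses has singular Fisher information wherever two customer classes coincide.

In this article we answer both questions for analytic models with a unique nondegenerate optimum (Assumptions 1–3 below). We assume no identifiability, and customers who do not buy may be unobserved. Let $R_m(T)$ be the minimax regret with at most $m$ changes, and $R_\infty(T)$ the minimax regret without a limit. There are two main results.

1. **The worst-case cost of the limit.** Every $k$-parameter model satisfies
$$R_m(T)=O\big(T^{1/(m-2k+2)}R_\infty(T)\big),\qquad m\ge 2k,$$
and the exponent is sharp for every $k$ and $m$. The smallest budget that guarantees $O(\sqrt T)$ regret in all $k$-parameter models is exactly $2k$.

2. **When the limit is free.** There is a finite $m$ with $R_m(T)=O(R_\infty(T))$ if and only if $R_\infty(T)$ is not of order $\log T$.

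The second result loses no logarithmic factor. It covers models whose unconstrained regret lies strictly between $\log T$ and $\sqrt T$. In some of these, every fixed number of predetermined change dates loses a power of $T$, so the firm must also learn when to change its price.

### 1.1. Comparisons with the literature

Parametric demand learning is studied by Besbes and Zeevi (2009) and by Broder and Rusmevichientong (2012), who obtain the rates $\log T$ and $\sqrt T$ for the two classes above. Broder (2011) limits the number of price changes. Chen and Chao (2019), whose model we use, add random arrivals and replenishment. Chen, Chao and Wang (2020) treat lost sales and censored demand, again for a well-separated case and a general case. These are the closest works. Their lower bounds concern hard members of a class, whereas our dichotomy compares constrained and unconstrained regret model by model. We do not treat censoring.

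In neighboring problems, the unconstrained rate is reached with a number of changes that grows with $T$. For finitely many demand curves, Cheung, Simchi-Levi and Wang (2017) obtain an $m$-fold iterated logarithm as the regret. Perakis and Singhvi (2024) give conditions under which $O(\log\log T)$ changes yield $\tilde O(\sqrt T)$ regret for nonparametric demand. For multi-armed bandits, every fixed number of batches or switches loses a power of $T$ (Perchet et al., 2016; Simchi-Levi and Xu, 2019). Foster et al. (2021) give general bounds on unconstrained regret in structured problems.

Several of our tools have known origins.

- Sontag (2002) shows that $2k+1$ generic noiseless experiments distinguish all distinguishable parameters of a $k$-parameter analytic model; see also Alberti et al. (2026). Cârstea (2026) uses Noetherianity to obtain Hölder stability from finitely many measurements. Our exploration lemma needs Lipschitz stability from $2k$ prices. It combines these ideas with a count of limiting secants, as in Birbrair, Fernandes and Jelonek (2021), and one adaptive choice.
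- We measure difficulty by a two-point modulus in the spirit of Donoho and Liu (1991), and we use the extension formula of McShane (1934).
- Our partition lemma is an elementary relative of the regular stratifications of Kurdyka and Pawłucki (1997).
- Our stage lengths resemble the grids of Perchet et al. (2016). Our confidence radii depend on $T/t$, as in Audibert and Bubeck (2009).

### 1.2. Structure of this article

Section 2 gives the model. Section 3 presents the algorithms and the four theorems. Section 4 gives an example in which change dates must depend on the data, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model formulation

In period $t$ the firm chooses a price $p_t\in P=[p^l,p^h]$ and an order-up-to level $y_t$ from a set $Y=\{y^l,\dots,y^h\}$ of nonnegative integers. The level cannot be below the starting inventory, which is zero in period 1.

Then $D_t$ customers arrive. The $D_t$ are i.i.d. with probability mass function $w$ on $\{d^l,\dots,d^u\}$, where $d^u\ge1$. Each customer buys independently with probability $r(p_t,z)$. If $S_t$ customers buy, the next period starts with inventory $y_t-S_t$. With unit holding cost $h\ge 0$, unit backlog cost $b\ge0$ and $\theta=(z,w)$, the expected one-period profit is
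$$G(p,y,\theta)=\mathbb E\big[pS-h(y-S)^+-b(S-y)^+\big].$$

The firm knows $T$, the function $r$ and a set $\Theta$ containing $\theta$. We call $(r,\Theta)$ the *model*, and write $Z$ for the projection of $\Theta$ onto $z$. We allow two kinds of observation.

- The firm sees $(D_t,S_t)$, as in Chen and Chao (2019). Then $k=\max\{1,\dim Z\}$.
- The firm sees only $S_t$. Then $k=\max\{1,\dim\Theta\}$.

In either case $q(p,\theta)\in\mathbb R^d$ denotes the probability mass function of one period's observation. Throughout, $|\cdot|$ is the maximum norm.

**Assumption 1.** The set $\Theta$ is compact and subanalytic. The function $r$ is real-analytic on a neighborhood of $P\times Z$, and $0<r<1$ on $P\times Z$. All entries of $w$ are positive on $\Theta$.

**Assumption 2.** For each $\theta\in\Theta$, the function $G(\cdot,\cdot,\theta)$ has a unique maximizer $(p^*(\theta),y^*(\theta))$. The price $p^*(\theta)$ is interior to $P$, and $\partial_p^2G<0$ at the maximizer.

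**Assumption 3.** The function $p^*$ takes infinitely many values on $\Theta$.

These assumptions are in force in every result below. Any compact set defined by finitely many analytic inequalities is subanalytic, and $\Theta$ need not be convex or connected. Linear, exponential, logit and probit responses are analytic, as are their finite mixtures. Assumption 2 excludes ties between prices or stock levels. Assumption 3 sets aside problems with finitely many candidate prices, such as that of Cheung, Simchi-Levi and Wang (2017).

A clairvoyant uses $(p^*,y^*)$ in every period, so the regret of a policy at $\theta$ is
$$\sum_{t=1}^T\mathbb E_\theta\big[G(p^*,y^*,\theta)-G(p_t,y_t,\theta)\big].$$
We define $R_m(T)$ as the infimum of the worst-case regret on $\Theta$, over policies that change price at most $m$ times on every sample path. Policies may randomize and may choose change dates from the data.

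Constants $c,C>0$ may depend on the model and on $m$, but not on $T$ or $\theta$. All regret bounds are for sufficiently large $T$. We call a set or function *definable* if it is globally subanalytic; the properties we need are listed in Appendix A.1.

## 3. Learning algorithms and their regrets

We first need a benchmark for each model. For two instances, put
$$\Delta(\theta,\theta')=|p^*(\theta)-p^*(\theta')|,\qquad \iota(\theta,\theta')=\big|q(p^*(\theta),\theta)-q(p^*(\theta),\theta')\big|,$$
$$\eta(\theta,\theta')=\max_{p\in P}\big\{|q(p,\theta)-q(p,\theta')|+|\partial_pq(p,\theta)-\partial_pq(p,\theta')|\big\}.$$
Thus $\iota$ is the difference visible while pricing optimally, and $\eta$ is the difference that exploration can reveal. For real $T\ge1$ let
$$M(T)=\sup\big\{\min(\eta^{-2},\,T\Delta^2):\ \theta,\theta'\in\Theta,\ \iota^2\le 1/T\big\}.$$
The two terms are the cost of separating a pair by exploration and the cost of confusing it.

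If $M$ is bounded, set $\alpha=0$. Otherwise $M(T)\sim cT^\alpha$ for a rational $\alpha\in(0,1/2]$, as shown in Appendix A.1. We write $\gamma=1-\alpha$.

**Proposition 1.** *We have $R_\infty(T)\ge c\max\{T^\alpha,\log T\}$. For each finite $m$, we have $R_m(T)\ge cT^{1/(m+1)}$.*

Both of our algorithms start with $2k$ exploration prices, of which only the last depends on data.

**Lemma 1.** *There are prices $\pi_1,\dots,\pi_{2k-1}$, a constant $\varepsilon_0>0$, and a rule that selects $\pi_{2k}$ from estimates $\hat q_1,\dots,\hat q_{2k-1}$, with the following property. If $\theta\in\Theta$ and $|\hat q_j-q(\pi_j,\theta)|\le\varepsilon_0$ for all $j<2k$, then*
$$\eta(\theta,\theta')\le C\max_{j\le 2k}|q(\pi_j,\theta)-q(\pi_j,\theta')|\qquad\text{for all }\theta'\in\Theta .$$

Exploration produces a pilot estimate $\hat\theta$. After that, the firm only needs to learn the pilot's error at the optimal price,
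$$v(\theta)=q(p^*(\theta),\theta)-q(p^*(\theta),\hat\theta)\in K:=[-1,1]^d .$$
The next lemma converts this error into a price.

**Lemma 2.** *There are constants $L,\bar\eta>0$ with $L\bar\eta\le 1/4$, and maps $\varphi=\varphi_{\hat\theta}:K\to P$, jointly definable in $(\hat\theta,x)$, such that*
$$|\varphi(x)-\varphi(x')|\le L|x-x'|^\gamma .$$
*For all $\theta,\hat\theta\in\Theta$, with $\eta_0=\eta(\theta,\hat\theta)$:*

*(i) if $\alpha>0$, then $|\varphi(v(\theta))-p^*(\theta)|\le L\eta_0^{\gamma/\alpha}$;*

*(ii) if $\alpha=0$ and $\eta_0\le\bar\eta$, then $\varphi(v(\theta))=p^*(\theta)$.*

The *residual* of a stage run at price $p$ is the empirical distribution of its observations minus $q(p,\hat\theta)$. It serves as an estimate of $v(\theta)$.

### 3.1. A given number of price changes

Let $m\ge2k$. Define
$$a_0=2,\qquad a_{i+1}=1+\gamma a_i,\qquad \beta=1/a_{m-2k},\qquad n=\lceil T^\beta\rceil. \tag{1}$$

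#### Algorithm I

**Step 1: Exploration.** Order up to $y^l$. Charge each of the prices $\pi_1,\dots,\pi_{2k}$ of Lemma 1 for $n$ periods, and let $\hat q_j$ be the empirical distribution at $\pi_j$.

**Step 2: Estimation.** Choose $\hat\theta\in\Theta$ to minimize $\max_j|q(\pi_j,\hat\theta)-\hat q_j|$. Order up to $y^*(\hat\theta)$ in all remaining periods.

**Step 3: Price correction.** Run stages $i=0,\dots,m-2k$ of lengths $n_i=\lceil n^{a_i}\rceil$, stopping at period $T$. Charge $p^*(\hat\theta)$ in stage 0. In stage $i\ge1$ charge $\varphi(\hat v_i)$, where $\hat v_i$ is the residual of stage $i-1$.

The algorithm makes at most $m$ price changes, at dates fixed in advance. Its inventory targets never decrease, so they can always be reached. The stage lengths are chosen so that each stage costs $O(n)$.

**Theorem 1.** *Under Assumptions 1–3, for every $m\ge 2k$, Algorithm I has regret at most $CT^\beta$, where*
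$$\beta=\frac{1}{m-2k+2}\ \text{ if }\alpha=0,\qquad \beta=\frac{\alpha}{1-(1-2\alpha)(1-\alpha)^{m-2k}}\ \text{ if }\alpha>0.$$
*In particular,*
$$R_{2k}(T)\le C\sqrt T\qquad\text{and}\qquad R_m(T)\le C\,T^{1/(m-2k+2)}R_\infty(T).$$

For example, a two-class logit mixture has five response parameters. With observed arrivals, ten changes give regret $O(\sqrt T)$ on any parameter set satisfying our assumptions, even if the two classes may coincide.

One might expect a single exploration price per parameter to be enough. The next theorem shows that two are needed.

**Theorem 2.** *For every $k\ge1$ and $\varepsilon>0$ there is a $k$-parameter model satisfying Assumptions 1–3, with one arrival per period and $r$ decreasing in $p$, such that $R_\infty(T)=\Theta(\log T)$ and*
$$R_m(T)\ge c\,T^{1/(m-2k+2)-\varepsilon}\qquad\text{for every fixed } m\ge 2k-1 .$$

Hence the exponent $1/(m-2k+2)$ cannot be lowered for any $k$ and $m\ge 2k$. At $m=2k-1$ the lower bound is $cT^{1-\varepsilon}$, and one more change brings the regret down to $O(\sqrt T)$.

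### 3.2. Matching the unconstrained regret

If $0<\alpha<1/2$, then $\beta>\alpha$ for every $m$. To close this gap, we use the fact that $\varphi$ can be rough only near a bounded number of lower-dimensional sets.

**Lemma 3.** *Let $\alpha>0$. There are constants $N$ and $C$ such that, for each $\hat\theta$, the cube $K$ has an ordered partition into at most $N$ pieces $K_1,K_2,\dots$ with the following property. If $u,u'\in K_j$, and $u$ is at distance at least $\rho>0$ from all earlier pieces, then*
$$|\varphi(u)-\varphi(u')|\le C\rho^{-\alpha}|u-u'| .$$

For $\alpha>0$, set
$$J=\lceil\log_2T\rceil,\quad \tau=2^{-J/2},\quad \lambda_i=2^{J-i},\quad \delta=\alpha/8,\quad \rho_i=\tau\lambda_i^{1/2+\delta}.$$

#### Algorithm II

**Step 1: Exploration and estimation.** Run Steps 1 and 2 of Algorithm I with $n=\lceil T^\alpha\rceil$. Divide the remaining periods into stages $i=0,\dots,J-1$ of lengths $2^i$, stopping at period $T$. Put $\hat v_0=0$, and for $i\ge1$ let $\hat v_i$ be the residual of stage $i-1$. Place a pointer on $K_1$.

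**Step 2: Selection of a piece.** A piece *fits* at stage $i$ if it has a point within $2\rho_i$ of $\hat v_i$. At the start of each stage, advance the pointer until its piece fits. If it runs out of pieces, keep the current price until the end. An *episode* begins at stage 0 and at every stage where the pointer moves.

**Step 3: Pricing.** In an episode that began at stage $i_0$, update at stages $i_0,i_0+l,i_0+2l,\dots$, where $l=\lceil\alpha(J-i_0)/2\rceil$. To update at stage $i$, choose $u_i$ in the current piece with $|u_i-\hat v_i|\le2\rho_i$. At other stages put $u_i=u_{i-1}$. Charge $\varphi(u_i)$.

The algorithm acts as if $v(\theta)$ lay in the current piece until the data rule this out. It reviews the data about $\log_2 T$ times. However, there are at most $N$ episodes, and each contains at most $\lceil2/\alpha\rceil$ updates.

**Theorem 3.** *Under Assumptions 1–3, if $\alpha>0$, then Algorithm II makes at most $m_0=2k-1+N\lceil 2/\alpha\rceil$ price changes and has regret at most $CT^\alpha$.*

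Together with an analysis of the case $\alpha=0$, this gives the dichotomy.

**Theorem 4.** *Every model satisfying Assumptions 1–3 has exactly one of the following properties.*

*(a) $R_\infty(T)=\Theta(\log T)$, and this order is attained with $O(\log T)$ price changes. For every fixed $m\ge2k$,*
$$cT^{1/(m+1)}\le R_m(T)\le CT^{1/(m-2k+2)} .$$

*(b) We have $\alpha>0$, and there is an integer $m_0$, independent of $T$, such that $R_{m_0}(T)$ and $R_\infty(T)$ are both $\Theta(T^\alpha)$.*

*Case (a) holds if and only if $\Delta\le C\iota$ for all pairs with sufficiently small $\eta$.*

The criterion has a plain meaning. A fixed limit is always costly precisely when, among similar demand curves, observations at the optimal price determine that price in a Lipschitz manner.

## 4. An example

Let $P=[1,2]$, $Y=\{1\}$ and $D_t\equiv1$, so that $G=(p+h)r-h$. Fix a rational $\alpha\in(0,1/2)$, put $\gamma=1-\alpha$, and take a positive integer $j$ for which $j/\gamma$ is an integer. For $z\ge0$ with $u=z^j\le1/4$, define
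$$(p+h)\,r(p,z)=\tfrac12+\kappa\Big[-(p-\tfrac32)^2+2u(p-\tfrac32)+u^{1/\gamma}\Big]. \tag{2}$$
For small $\kappa>0$ the response decreases in $p$, Assumptions 1–3 hold, and $p^*=3/2+u$.

**Proposition 2.** *In model (2), $R_m(T)=\Theta(T^\alpha)$ for all sufficiently large fixed $m$. A policy that can change price only at $m$ dates fixed in advance has worst-case regret at least $cT^{1/a_m}$, where $a_m$ is given by (1). We have $1/a_m>\alpha$ for every $m$.*

With $\alpha=1/3$, the lower bounds for one, two and three fixed dates have exponents $3/7$, $9/23$ and $27/73$. These exponents tend to $1/3$ without reaching it, while Algorithm II reaches it with finitely many changes. So Theorem 4 would be false for predetermined schedules.

## 5. Conclusion

For analytic models satisfying Assumptions 1–3, we have found the exact worst-case exponent of the cost of a limit on price changes. We have also shown that a sufficiently large fixed limit costs only a constant factor, unless the unconstrained regret is logarithmic.

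The results concern the dependence on $T$ for a fixed model. The constants and the number $m_0$ depend on the model, and we make no claim about computational efficiency. It would be useful to bound $m_0$ explicitly for common demand families. Tied optima and censored lost sales are also outside the present analysis.

## Appendix: Proofs

### A.1. Preliminaries

We use the following facts about globally subanalytic sets (van den Dries and Miller, 1996; van den Dries, 1998).

- **(D1)** Compact subanalytic sets, restrictions to them of functions analytic on a neighborhood, and rational powers are definable. First-order constructions preserve definability. Definable maps have definable sections.
- **(D2)** Definable sets have finite cell decompositions, uniformly in parameters. Definable sets and functions are $C^2$ off a subset of lower dimension.
- **(D3)** For nonempty definable $X$, $\dim(\overline X\setminus X)<\dim X$. Dimension is additive over fibers of constant dimension. Infinite definable sets have positive dimension.
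- **(D4)** A definable function of $T$ is eventually zero, or is asymptotic to a nonzero multiple of $T^a$ with $a$ rational.

By uniqueness and compactness, $(p^*,y^*)$ is continuous on $\Theta$. Taylor's formula and Assumption 2 then give, uniformly in $p$, $y$ and $\theta$,
$$G(p^*,y^*,\theta)-G(p,y,\theta)\asymp|p-p^*|^2+\mathbf 1\{y\ne y^*\}. \tag{A1}$$

The difference $G(\cdot,y,\theta)-G(\cdot,y,\theta')$ has $C^1$ norm at most $C\eta$. Apply (A1) to each of the two instances at the other's optimum, and add. The sum of the two losses is at most $C\eta$, and it is at most $C\eta\Delta$ if the optimal levels agree. Hence
$$\Delta+\mathbf 1\{y^*(\theta)\ne y^*(\theta')\}\le C\eta. \tag{A2}$$

Since a minimum is at most a geometric mean, (A2) gives $M(T)\le C\sqrt T$. The function $M$ is definable, so (D4) justifies the definition of $\alpha$. It also gives $M(T)\le C_0T^\alpha$ for all $T\ge1$. We claim that
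$$\Delta^{1/\gamma}\le C(\iota+\eta^{1/\alpha})\quad\text{if }\alpha>0, \tag{A3}$$
$$\Delta\le C\iota\ \text{ for all sufficiently small }\eta\quad\text{if }\alpha=0. \tag{A4}$$

For (A3), let $s=\iota+\eta^{1/\alpha}$. We may assume $s>0$, by (A2). Put $T'=\kappa s^{-2}$, where $\kappa\le1$ is fixed with $\kappa^{-\alpha}>C_0$. If $T'<1$, the claim holds because $\Delta$ is bounded. Otherwise $\iota^2\le1/T'$ and $\eta^{-2}\ge s^{-2\alpha}>M(T')$. This forces $T'\Delta^2\le C_0T'^\alpha$, which is (A3).

For (A4), suppose $\eta^{-2}>C_0$. Then $T'\Delta^2\le C_0$ whenever $1\le T'\le\iota^{-2}$. Since $\iota\le 1$, the claim follows. Conversely, the inequality in (A4) clearly makes $M$ bounded, so it characterizes $\alpha=0$.

Finally, the entries of $q$ are bounded away from zero. The Kullback–Leibler and chi-square divergences of one observation at price $p$ are therefore at most $C|q(p,\theta)-q(p,\theta')|^2$.

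### A.2. Proof of Proposition 1

**A two-point bound.** Consider a policy with worst-case regret at most $R$. We have
$$|q(p,\theta)-q(p,\theta')|\le\iota+\eta|p-p^*(\theta)|.$$
By the chain rule and (A1), the divergence $\mathrm{KL}$ between the laws of the first $t$ periods is at most $C(t\iota^2+R\eta^2)$.

The two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6). Suppose the prices in $t'$ periods are determined by the first $t$ observations and the policy's randomization. For each such price, test whether it is within $\Delta/2$ of $p^*(\theta)$. Summing the losses gives
$$t\iota^2\le1\ \text{ and }\ R\eta^2\le1\quad\Longrightarrow\quad R\ge ct'\Delta^2. \tag{A5}$$
Taking $t=t'=T$ yields $R_\infty(T)\ge cM(T)$.

**An anti-concentration bound.** Let $u\mapsto\theta(u)$ be a Lipschitz curve in $\Theta$, defined on a nondegenerate interval $I$, with $p^*(\theta(u))=u$. Draw $u$ uniformly from $I$. We claim that every policy satisfies
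$$\mathbb P\big(|p_t-u|\le x/\sqrt t\big)\le C\sqrt x\qquad(x>0,\ t\ge1). \tag{A6}$$

Split $I$ into equal intervals of length of order $t^{-1/2}$. Fix one of them and a point $u_0$ in it. For $u$ in that interval, the likelihood ratio of the first $t$ observations has second moment at most $(1+C/t)^t\le C$ under $u_0$. By Cauchy–Schwarz,
$$\mathbb P_u\big(|p_t-u|\le x/\sqrt t\big)\le C\,\mathbb P_{u_0}\big(|p_t-u|\le x/\sqrt t\big)^{1/2}.$$
The probability on the right averages to at most $Cx$ over the interval. Jensen's inequality gives (A6).

Such a curve exists. By Assumption 3, the definable set $p^*(\Theta)$ contains an interval, and a definable section of $p^*$ is $C^1$ on a compact subinterval. Now (A6) gives $\mathbb E|p_t-u|^2\ge c/t$, so $R_\infty(T)\ge c\log T$.

For finite $m$, let $B=\lfloor T^{1/(m+1)}\rfloor$ and $t_j=B^j$. Take $x$ to be a small constant. With probability at least $1/2$, we have $|p_{t_j}-u|>x/\sqrt{t_j}$ for all $j=0,\dots,m$. One of the $m+1$ intervals $(t_j,t_{j+1}]$ contains no price change, and the loss on it is at least $cx^2(B-1)$. ∎

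### A.3. Proof of Lemma 1

If only $S_t$ is observed, let $f_a=q(\cdot,a)$ for $a\in A=\Theta$. If arrivals are observed, let $f_a=r(\cdot,a)$ for $a\in A=Z$. In the latter case $q$ is a smooth function of $(r,w)$. Conversely, $w$ and $r=\mathbb ES/\mathbb ED$ are Lipschitz functions of $q$ near its attainable values. So in both cases it suffices to prove the lemma for the family $f_a$, where $\dim A\le k$.

**Step 1: a finite norming set.** We claim that there are a finite set $E\subset P$ and a convex complex neighborhood $U$ of $P$ such that
$$\sup_U|F|\le C\|F\|_E,\qquad\text{where }\|F\|_E=\max_{E}|F|, \tag{A7}$$
for every $F=\lambda(f_{a_1}-f_{a_2})-\lambda'(f_{a_3}-f_{a_4})$ with $\lambda,\lambda'\ge0$.

By homogeneity we may take $\lambda,\lambda'\le 1$. Then $F=F(p,s)$ is analytic, with parameter $s$ in a compact set. Near a given $s_0$ it extends to a bounded holomorphic function on $U\times B$, for some such $U$ and a polydisc $B$.

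Let $\mathcal I$ be the ideal of germs at $s_0$ generated by the components of $F(p,\cdot)$, $p\in P$. The ring of germs is Noetherian, so the prices in a finite set $E_0$ already generate $\mathcal I$.

The components of $F(p,\cdot)$ also lie in $\mathcal I$ for complex $p\in U$. To see this, let $\mathfrak m$ be the maximal ideal. The class of a component modulo $\mathcal I+\mathfrak m^j$ is a holomorphic function of $p$ with values in a finite-dimensional space. It vanishes on $P$, hence on $U$. By Krull's theorem, $\bigcap_j(\mathcal I+\mathfrak m^j)=\mathcal I$.

We now use Cartan's division theorem with bounds (Gunning and Rossi, 1965, Section II.D). Given generators of $\mathcal I$ holomorphic on $B$, it provides a closed polydisc $B'\subset B$ about $s_0$ and a constant $C$ with the following property. Any function holomorphic near $B'$ whose germ lies in $\mathcal I$ is a combination of the generators, with coefficients bounded on $B'$ by $C$ times its supremum there.

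Thus (A7) holds for $s\in B'$ with $E=E_0$. A finite cover of the parameter set proves the claim.

**Step 2: limiting secants.** Consider the triples $(f,f',\chi)$, where $f\ne f'$ belong to the family and $\chi=(f-f')/\|f-f'\|_E$. Let $\mathcal H$ be their closure under uniform convergence on $U$.

By (A7), restriction to $E$ is a homeomorphism from $\mathcal H$ onto the closure of a bounded definable set of dimension at most $2k$. So $\mathcal H$ is compact and definable. Evaluation at $p\in P$ is jointly continuous on $\mathcal H\times P$. It is also definable, because its graph is the closure of a definable set.

Every $\chi$ occurring in $\mathcal H$ is holomorphic with $\|\chi\|_E=1$, so it has finitely many zeros in $P$. The subset $\mathcal H_0$ of triples with $f=f'$ is disjoint from the original set of triples. By (D3), $\dim\mathcal H_0\le2k-1$.

Consider the pairs consisting of a triple in $\mathcal H_0$ and a vector $\pi\in P^{2k-1}$ with $\chi(\pi_j)=0$ for all $j$. This set has finite fibers over $\mathcal H_0$, so its dimension is at most $2k-1$. Its fiber over some $\pi\in P^{2k-1}$ is therefore finite. Fix such a $\pi$.

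**Step 3: the last price.** Write $f(\pi)=(f(\pi_j))_{j<2k}$. For each vector $\omega$, only finitely many functions in the family satisfy $f(\pi)=\omega$. Otherwise this definable set would have infinitely many non-isolated points. Taking limits of secants, each would give a triple $(f,f,\chi)\in\mathcal H_0$ with $\chi(\pi)=0$, contrary to the choice of $\pi$.

It follows that only finitely many triples in $\mathcal H$ have $f(\pi)=\omega$ and $\chi(\pi)=0$. Indeed, those outside $\mathcal H_0$ have $f'(\pi)=\omega$ and are determined by $(f,f')$. Choose a price $p_\omega$ at which none of these finitely many $\chi$ vanishes.

By compactness there is $\varepsilon_\omega>0$ such that
$$\max\{|\chi(\pi)|,|\chi(p_\omega)|\}\ge\varepsilon_\omega\quad\text{for all triples with }|f(\pi)-\omega|\le\varepsilon_\omega .$$
Cover the attainable vectors $f(\pi)$ by finitely many balls with centers $\omega$ and radii $\varepsilon_\omega/3$. Given an estimate of $f(\pi)$, choose a center within $2\varepsilon_\omega/3$ of it and set $\pi_{2k}=p_\omega$. If there is no such center, choose any price.

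If the estimation error is at most $\min_\omega\varepsilon_\omega/3$, such a center exists and $|f(\pi)-\omega|\le\varepsilon_\omega$. Then every $f'$ in the family satisfies
$$\|f-f'\|_E\le C\max_{j\le2k}|f(\pi_j)-f'(\pi_j)|.$$
By (A7) and Cauchy's estimate, the same bound holds for the $C^1$ norm on $P$. ∎

### A.4. Proof of Lemma 2

Write $\eta_0=\eta(\theta,\hat\theta)$ and $\eta_0'=\eta(\theta',\hat\theta)$. The mean value theorem gives
$$|q(p,\theta)-q(p,\hat\theta)-v(\theta)|\le\eta_0|p-p^*(\theta)|. \tag{A8}$$
Applying this to $\theta'$ at $p=p^*(\theta)$ gives
$$\iota\le|v(\theta)-v(\theta')|+\eta_0'\Delta. \tag{A9}$$

Let $\alpha>0$. Insert (A9) and $\eta\le\eta_0+\eta_0'$ into (A3). The exponents $1/\alpha$ and $1/\gamma$ are conjugate, so Young's inequality bounds the term $C\eta_0'\Delta$ by $\frac12\Delta^{1/\gamma}+C'(\eta_0')^{1/\alpha}$. Hence, for some $L$,
$$\Delta\le L\big(|v(\theta)-v(\theta')|^\gamma+\eta_0^{\gamma/\alpha}+(\eta_0')^{\gamma/\alpha}\big). \tag{A10}$$
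Define $\varphi(x)$ as the projection onto $P$ of
$$\min_{\theta'\in\Theta}\big\{p^*(\theta')+L|x-v(\theta')|^\gamma+L\,\eta(\theta',\hat\theta)^{\gamma/\alpha}\big\}.$$
This function is $\gamma$-Hölder with constant $L$, and it is definable because $\alpha$ is rational. At $x=v(\theta)$, the choice $\theta'=\theta$ shows that the minimum is at most $p^*(\theta)+L\eta_0^{\gamma/\alpha}$. By (A10) it is at least $p^*(\theta)-L\eta_0^{\gamma/\alpha}$. This proves (i). In this case put $\bar\eta=1/(4L)$.

Let $\alpha=0$. Let $L$ be twice the constant in (A4). Choose $\bar\eta\le1/(4L)$ so that (A4) applies whenever $\eta\le2\bar\eta$. If $\eta_0,\eta_0'\le\bar\eta$, then (A4) and (A9) give $\Delta\le L|v(\theta)-v(\theta')|$. So (ii) holds when $\varphi(x)$ is the projection onto $P$ of
$$\min\big\{p^*(\theta')+L|x-v(\theta')|:\ \theta'\in\Theta,\ \eta(\theta',\hat\theta)\le\bar\eta\big\}.\qquad∎$$

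### A.5. Proof of Theorem 1

We begin with estimates common to both algorithms. Let $\epsilon=\max_{j\le2k}|\hat q_j-q(\pi_j,\theta)|$ and $\eta_0=\eta(\theta,\hat\theta)$. If $\epsilon\le\varepsilon_0$, Lemma 1 gives $\eta_0\le C\epsilon$. If $\epsilon>\varepsilon_0$, the same bound holds because $\eta$ is bounded. Hoeffding's inequality, applied to each exploration price conditionally on the past, gives
$$\mathbb P(\sqrt n\,\eta_0>x)\le Ce^{-cx^2}. \tag{A11}$$

By (A2), the event that $y^*(\hat\theta)\ne y^*(\theta)$ or $\eta_0>\bar\eta$ has probability at most $Ce^{-cn}$. It contributes $O(1)$ to the regret, and we disregard it from now on. Exploration costs $O(n)$.

In the analysis we let every stage run to its full length, which can only increase the loss. Let $e_i$ be the distance from the price of stage $i$ to $p^*(\theta)$. Let $\zeta_i$ be the error of that stage's empirical distribution, and write $v=v(\theta)$. By (A8),
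$$|\hat v_{i+1}-v|\le\zeta_i+\eta_0e_i. \tag{A12}$$

Now consider Algorithm I. Put $\xi=\max\{1,\sqrt n\,\eta_0,\max_i\sqrt{n_i}\,\zeta_i\}$. Every moment of $\xi$ is bounded uniformly in $T$ and $\theta$. We show that, for some constants $\nu_i$,
$$e_i\le C\xi^{\nu_i}n^{-(a_i-1)/2}.$$

For $i=0$ this follows from (A2). If it holds for $i$, then (A12) gives $|\hat v_{i+1}-v|\le C\xi^{\nu_i+1}n^{-a_i/2}$. If $\alpha>0$, then $a_i\le1/\alpha$ by (1), so also $\eta_0^{\gamma/\alpha}\le\xi^{\gamma/\alpha}n^{-\gamma a_i/2}$. Lemma 2 now gives $e_{i+1}\le C\xi^{\nu_{i+1}}n^{-\gamma a_i/2}$. Since $\gamma a_i=a_{i+1}-1$, the induction is complete.

By (A1), each stage has expected loss $O(n)$. The stages cover the horizon because $n^{a_{m-2k}}\ge T$. So the regret is $O(T^\beta)$.

With $j=m-2k$, the recursion (1) gives
$$a_j=1+\gamma+\dots+\gamma^{j-1}+2\gamma^j\ge(j+2)\gamma^j,\qquad 1-\alpha a_j=(1-2\alpha)\gamma^j .$$
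These identities give the formula for $\beta$. They also give $\beta-\alpha=(1-\alpha a_j)/a_j\le1/(j+2)$. Proposition 1 completes the proof. ∎

### A.6. Proof of Theorem 2

We build a model in which, with non-negligible probability, the first $k$ prices reveal almost nothing. The next $k-1$ prices are then too few to locate $p^*$ accurately.

**Step 1: the model.** Let $P=[1,2]$, $Y=\{1\}$ and $D_t\equiv1$, so that $G=(p+h)r-h$. Fix a set $\Sigma$ of $k+1$ points in $(1,2)$. For $\pi\in P^k$ let $g_\pi(p)=\prod_i(p-\pi_i)$. By compactness there is $\sigma>0$ such that $\max_{s\in\Sigma}|g_\pi(s)|\ge\sigma$ for all $\pi$.

Take $A$ large. Whenever $|g_\pi(s)|\ge\sigma$, the function $|g_\pi(p)|e^{-A(p-s)^2}$ then has a unique maximizer in $P$, which is interior and nondegenerate. Indeed, its logarithm is strongly concave on a fixed small interval about $s$, and the function is below $\sigma$ outside the interior of that interval.

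Let $s\in\Sigma$ and $u\in(1,2)$. Let $H$ be a polynomial of degree at most $k-2$, with $H=0$ if $k=1$. Regard $(u,H)$ as a point of $\mathbb R^k$, and put
$$g(p)=ue^{A(u-s)^2}\big[1+2A(u-s)(p-u)\big]+(p-u)^2H(p),\qquad \psi(p)=g(p)e^{-A(p-s)^2}.$$
These $g$ are exactly the polynomials of degree at most $k$ for which $\psi(u)=u$ and $\psi'(u)=0$.

Let $\Omega_s$ be the open set of $(u,H)$ for which $u$ is the unique maximizer of $|\psi|$ on $P$ and $\psi''(u)<0$. If $|g_\pi(s)|\ge\sigma$, a scalar multiple of $g_\pi$ corresponds to a point of $\Omega_s$, and this point depends continuously on $\pi$. These points form a compact set. Let $Z_s\subset\Omega_s$ be a finite union of non-overlapping closed cubes containing that set in its interior.

Let $Z$ be the disjoint union of the $Z_s$, realized by disjoint translates in $\mathbb R^k$. For an even integer $Q>2k$ and a small $\kappa\in(0,1)$, define
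$$r=\frac{1/2+\kappa\,\psi(p)^Q}{p+h}.$$
Assumptions 1–3 hold, $r$ decreases in $p$, and $p^*=u$.

For two instances with optimal prices $u$ and $u'$, the values of $(p+h)r$ at $p=u$ differ by $\kappa(u^Q-u'^Q)+O((u-u')^2)$. So $\iota\ge c\Delta$ when $\Delta$ is small, and hence when $\eta$ is small. Thus $\alpha=0$. By Theorem 4, whose proof does not use the present theorem, $R_\infty(T)=\Theta(\log T)$.

**Step 2: $k-1$ exact evaluations do not locate $u$.** Fix $s$. Let $b_1\in P$ be a constant, and let each $b_{l+1}\in P$ be a Borel function of $g(b_1),\dots,g(b_l)$. For $0\le i\le k-1$, let $\mu_i(x)$ be the Lebesgue measure of
$$\{(u,H)\in Z_s:\ \min_{l\le i+1}|b_l-u|\le x\}.$$
We claim that, uniformly over such rules,
$$\mu_{k-1}(x)\le Cx^{\chi_k}\qquad(0<x\le1), \tag{A13}$$
where $\chi_k\in(0,1]$ depends only on $k$.

Clearly $\mu_0(x)\le Cx$. Fix $1\le i\le k-1$ and $u$. Divide $H$ successively by $p-b_1,\dots,p-b_i$. This gives remainders $H_l=H[b_1,\dots,b_l]$, the divided differences of $H$, and a final quotient. Each division is a linear change of coordinates with determinant $\pm1$, and $b_l$ depends only on $u,H_1,\dots,H_{l-1}$. By Fubini's theorem, the whole substitution preserves Lebesgue measure.

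Next let $g_l=g[b_1,\dots,b_l]$. By Leibniz's rule,
$$g_l=(b_l-u)^2H_l+\text{a function of }(u,H_1,\dots,H_{l-1}).$$
Consider the set where $|b_l-u|>x'$ for all $l\le i$. On it, replacing $(H_l)$ by $(g_l)$ is a triangular substitution that multiplies measure by at least $x'^{2i}$.

All the new coordinates are uniformly bounded, even when nodes coincide. Moreover $b_{i+1}$ is a function of $g_1,\dots,g_i$ alone, by Newton's interpolation formula. Integrating over $u$ first, we obtain
$$\mu_i(x)\le\mu_{i-1}(x')+Cx\,x'^{-2i}\qquad(x\le x'\le1).$$
Taking $x'=x^{1/(4i)}$ proves (A13) by induction.

**Step 3: the first $2k$ prices may all miss.** Put $\epsilon=T^{-2/Q}$ and draw the parameter uniformly from $Z$. Generate purchases as $\mathbf 1\{U_t\le r\}$, with independent uniform variables $U_t$.

Run the policy a second time, with the same $U_t$ and the same internal randomization. In this auxiliary run, replace $\psi(p)$ by zero whenever $|g(p)|\le\epsilon$. The purchase probabilities differ by at most $\epsilon^Q=T^{-2}$, so the two runs coincide with probability at least $1-1/T$.

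Fix the $U_t$ and the randomization. List the successive prices $\pi_1,\pi_2,\dots$ of the auxiliary run, one for each spell of constant price, repeating the last if the list ends. Each entry is a function of the modified purchase probabilities at the earlier entries. Let $\pi^0\in P^k$ be the first $k$ entries produced when $\psi$ is replaced by zero everywhere.

By Step 1, some $Z_s$ contains a ball of radius $c\epsilon$ on which $|g(\pi_i^0)|\le\epsilon$ for all $i\le k$. Here $c$ does not depend on $\pi^0$. On this ball $\pi_1,\dots,\pi_{k+1}$ are constants, and $b_l=\pi_{k+l}$ is a rule of the kind considered in Step 2.

Put $\nu=(k+1)/\chi_k$. By (A13), the part of the ball where one of $\pi_1,\dots,\pi_{2k}$ lies within $\epsilon^\nu$ of $u$ has measure $O(\epsilon^{k+1})$. The ball itself has measure at least $c\epsilon^k$. Average over the fixed variables, and note that $1/T=o(\epsilon^k)$. In the real run, therefore, with probability at least $c\epsilon^k$ the first $2k$ prices are all farther than $\epsilon^\nu$ from $u$.

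**Step 4: counting changes.** Let $j_0=m-2k+1\ge0$, $B=\lfloor T^{1/(j_0+1)}\rfloor$ and $t_j=B^j$. Conditionally on the cube and on $H$, the variable $u$ is uniform on an interval, so (A6) applies. Take $x=\epsilon^{2k+2}$. Outside an event of probability $O(\epsilon^{k+1})$,
$$|p_{t_j}-u|>\epsilon^{2k+2}/\sqrt{t_j},\qquad j=1,\dots,j_0.$$
With probability at least $c\epsilon^k$, this holds together with the event of Step 3. There are then two cases.

- At most $2k-1$ changes occur by period $t_1$. The loss is at least $cB\epsilon^{2\nu}$.
- At least $2k$ changes occur by period $t_1$. At most $j_0-1$ changes remain for the $j_0$ intervals $(t_j,t_{j+1}]$, $1\le j\le j_0$. One of them has no change, and the loss on it is at least $cB\epsilon^{4k+4}$.

Hence $R_m(T)\ge cB\epsilon^{\nu'}$, where $\nu'$ depends only on $k$. Choosing $Q\ge2\nu'/\varepsilon$ proves the theorem. ∎

### A.7. Proof of Lemma 3

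We remove pieces in decreasing order of dimension, starting from $X=K$ and $j=d$. Suppose $X$ is compact and definable, with $\dim X\le j$ and $j\ge1$. Call a point *regular* if, near it, $X$ is a $j$-dimensional $C^2$ manifold on which $\varphi$ is $C^2$. By (D2), the other points form a set of dimension less than $j$.

At a regular point, choose the first set $I$ of $j$ coordinates onto which the tangent space projects with the largest absolute Jacobian. Locally $X$ is a graph over these coordinates. By Cramer's rule, the partial derivatives of the graph map at that point are at most 1 in absolute value. Label the point by $I$ and by the signs of the pure second derivatives of $\varphi|_X$ in these coordinates.

Decompose each of the finitely many label sets into cells, ordering the variables as $\hat\theta$, then $I$, then the rest. The projection onto $I$ is locally injective, so each $j$-dimensional cell is a graph over an open subset of $\mathbb R^j$ and is relatively open in $X$. Take these cells as pieces. What remains of $X$ is compact, has dimension less than $j$, and contains the frontier of each removed piece.

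Repeat this step until a finite set remains, and take its points as pieces. The construction is definable in $\hat\theta$, so the number of pieces is bounded by a constant $N$. Order the pieces by nondecreasing dimension.

The claimed inequality is trivial for a point. Otherwise let the piece be the graph of $g$ over a bounded open set $U$, and let $\bar u$ be the projection of $u$. Along the segment from $\bar u$ to a nearest boundary point of $U$, the graph map is $d$-Lipschitz. It therefore converges to a frontier point, which belongs to an earlier piece. So $U$ contains the open cube of radius $\rho'=\rho/d$ about $\bar u$.

On this cube, $\Phi(x)=\varphi(x,g(x))$ is $\gamma$-Hölder with constant at most $Ld$. It is also convex or concave in each coordinate. On the concentric cube of half the radius, each partial derivative of $\Phi$ lies between the difference quotients with steps $\pm\rho'/4$. Its absolute value is thus at most $C\rho'^{\gamma-1}=C\rho'^{-\alpha}$.

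Integrating proves the claim when $|u-u'|\le\rho'/2$. In the other case,
$$|\varphi(u)-\varphi(u')|\le L|u-u'|^\gamma\le L(\rho'/2)^{-\alpha}|u-u'|.\qquad∎$$

### A.8. Proof of Theorem 3

The piece containing $\hat v_0=0$ fits at stage 0, so the algorithm is well defined. The number of changes was bounded in Section 3.2. We use the common estimates and notation of Appendix A.5.

**Step 1: tracking with accurate estimates.** Suppose $|\hat v_j-v|\le\rho_j$ for all $j\le i$. We claim that
$$|\varphi(u_i)-\varphi(v)|\le C\tau^\gamma\lambda_i^{1/2-\delta}. \tag{A14}$$

The piece containing $v$ has fitted at every stage so far, so the pointer has not passed it. Let $i_0$ be the start of the current episode, and let $i'\le i$ be its latest update. Each earlier piece failed to fit at some stage $j\le i_0$. Its distance from $v$ is therefore at least $\rho_j\ge\rho_{i_0}$. The current piece has a point $u$ with $|u-v|\le3\rho_i$. Also $|u_i-v|\le3\rho_{i'}$.

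If $\rho_{i_0}\le6\rho_i$, the Hölder bound gives $|\varphi(u_i)-\varphi(v)|\le C\rho_i^\gamma$. Otherwise $u$ is at distance at least $\rho_{i_0}/2$ from the earlier pieces, and Lemma 3 applies to $u$ and $u_i$. In both cases,
$$|\varphi(u_i)-\varphi(v)|\le C\rho_i^\gamma+C\rho_{i_0}^{-\alpha}\rho_{i'} .$$

Put $s=1/2+\delta$. The update rule gives $i-i'<\alpha(J-i_0)/2$, so $\lambda_{i'}\le\lambda_i\lambda_{i_0}^{\alpha/2}$. Since $\lambda_{i_0}\ge\lambda_i$,
$$\rho_{i_0}^{-\alpha}\rho_{i'}=\tau^\gamma\lambda_{i_0}^{-s\alpha}\lambda_{i'}^s\le\tau^\gamma\lambda_i^s\lambda_{i_0}^{-s\alpha/2}\le\tau^\gamma\lambda_i^{s(1-\alpha/2)} .$$
The term $\rho_i^\gamma=\tau^\gamma\lambda_i^{s(1-\alpha)}$ obeys the same bound. Finally, $s(1-\alpha/2)\le1/2-\delta$ because $\delta=\alpha/8$. This proves (A14).

**Step 2: early stages.** The estimates need not be accurate at every stage, so we control all sample paths through
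$$\xi=\max\Big\{1,\ \frac{\eta_0}{\tau^\alpha},\ \max_{i<J}\frac{\zeta_i}{\tau\lambda_i^{(1+\delta)/2}}\Big\}.$$
We have $\tau^{-\alpha}\le\sqrt{2n}$ and $\tau\lambda_i^{1/2}=2^{-i/2}$. By (A11) and Hoeffding's inequality, for $x\ge1$,
$$\mathbb P(\xi>x)\le Ce^{-cx^2}+C\sum_{j\ge1}e^{-cx^22^{j\delta}} .$$
So every moment of $\xi$ is bounded uniformly in $T$ and $\theta$.

Let $\Lambda=(C_1\xi^{1/\alpha})^{2/\delta}$, where $C_1$ is fixed below. Call stage $i$ *early* if $i=0$ or $\lambda_i\ge\Lambda$. The early stages form an initial segment. We show by induction that each satisfies
$$|\hat v_i-v|\le\rho_i,\qquad e_i\le C\xi^{\gamma/\alpha}\tau^\gamma\lambda_i^{1/2-\delta}. \tag{A15}$$

Once the first inequality holds up to stage $i$, the second follows from (A14) and Lemma 2, with a constant independent of $C_1$. The first holds at $i=0$ because $\rho_0\ge1$. For $i\ge1$, (A12) and the induction hypothesis give
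$$|\hat v_i-v|\le\xi\tau\lambda_{i-1}^{(1+\delta)/2}+C\xi^{1+\gamma/\alpha}\tau^{\alpha+\gamma}\lambda_{i-1}^{1/2-\delta}\le C_1\xi^{1/\alpha}\tau\lambda_i^{(1+\delta)/2}$$
for a suitable constant $C_1$. The right side is at most $\rho_i$ when $\lambda_i\ge\Lambda$. This proves (A15).

**Step 3: late stages.** Below, $\nu$ denotes a constant that may grow from line to line. Suppose some stage is not early. Then the last early stage has $\lambda_i<2\Lambda$, so its error is at most $C\xi^\nu\tau^\gamma$.

At every later stage, $\rho_i+\zeta_{i-1}\le C\xi^\nu\tau$. If there is no update at stage $i$, then $e_i=e_{i-1}$. If there is one, Lemma 2, (A12) and Young's inequality give
$$e_i\le L(2\rho_i+\zeta_{i-1}+\eta_0e_{i-1})^\gamma+L\eta_0^{\gamma/\alpha}\le\tfrac12e_{i-1}+C\xi^\nu\tau^\gamma .$$
Hence $e_i\le C\xi^\nu\tau^\gamma$ at all late stages.

**Step 4: summation.** Every stage now satisfies $e_i\le C\xi^\nu\tau^\gamma\lambda_i^{1/2-\delta}$. By (A1), the regret is at most
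$$Cn+C\,\mathbb E[\xi^{2\nu}]\sum_{i<J}2^i\tau^{2\gamma}\lambda_i^{1-2\delta}\le Cn+C\,2^{J\alpha}\sum_{i<J}\lambda_i^{-2\delta}\le CT^\alpha.\qquad∎$$

### A.9. Proof of Theorem 4

If $\alpha>0$, then (b) follows from Proposition 1 and Theorem 3.

Let $\alpha=0$. Proposition 1 and Theorem 1 give all of (a) except the logarithmic upper bound. For that bound, run Algorithm I with $n=\lceil C_2\log T\rceil$ and stage lengths $n_i=2^i$, continuing to period $T$. This uses $O(\log T)$ changes. For large $C_2$, the exceptional event of Appendix A.5 contributes $O(1)$.

Condition on exploration data outside that event, and let $\|\cdot\|_2$ be the conditional $L^2$ norm. Lemma 2, (A12) and $L\bar\eta\le1/4$ give
$$\|e_{i+1}\|_2\le C2^{-i/2}+\tfrac14\|e_i\|_2 .$$
Thus $\|e_i\|_2\le C2^{-i/2}$. Each stage costs $O(1)$, and the total regret is $O(\log T)$.

The two cases exclude each other. The stated criterion is the characterization of $\alpha=0$ in Appendix A.1. ∎

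### A.10. Proof of Proposition 2

In model (2), $\eta\asymp\Delta=|u-u'|$ and
$$\iota\asymp u|u-u'|+|u^{1/\gamma}-u'^{1/\gamma}|\ge|u-u'|^{1/\gamma}.$$
So $\iota^2\le1/T$ implies $T\Delta^2\le CT^\alpha$. The pair $u=0$, $u'=cT^{-\gamma/2}$ has $\iota^2\le1/T$, $T\Delta^2\asymp T^\alpha$ and $\eta^{-2}\asymp T^\gamma\ge T^\alpha$. Hence $M(T)\asymp T^\alpha$, and Theorem 4 gives the first claim.

Now fix dates $0=t_0\le t_1\le\dots\le t_{m+1}=T$, and suppose the price is constant on each $(t_i,t_{i+1}]$. That price is determined by the first $t_i$ observations and the policy's randomization. Let $R\ge1$ bound the worst-case regret. Apply (A5) to the pair
$$u=0,\qquad u'=c\min\{(1+t_i)^{-\gamma/2},\,R^{-1/2}\}.$$
This gives $t_{i+1}\le t_i+CR(t_i^\gamma+R)$.

The sequence $a_i$ increases from 2 and stays strictly below $1/\alpha$. By induction, $t_{i+1}\le CR^{a_i}$. Therefore $T\le CR^{a_m}$. ∎
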